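# Ripple Distributions and Unbounded Capacity of the Path-Averaged Finite-Memory Fiber Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sorokina, Sygletos and Turitsyn described pulse transmission in fiber by a discrete-time nonlinear Schrödinger equation with a finite coupling matrix. For its first-order approximation, they used a multi-ring "ripple" input to obtain an analytical capacity bound that levels off at high power $S$. We study the equation itself, with interactions of all orders and with the block length tending to infinity before the power. Suppose that the coupling matrix is independent of distance, up to a scalar power profile. We prove that for every such matrix the capacity per symbol is unbounded, growing at least as a multiple of $\log S/\log\log S$. For almost every such matrix for which an isolated pulse is linearly stable, a periodic schedule of thin rings gives $(\frac12-o(1))\log S$, the growth rate of the memoryless zero-dispersion channel. Logarithmic growth also holds for Lipschitz distance-dependent matrices under a one-sided stability condition. All results concern the discrete-time model.

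---

A central question of fiber-optic communication is whether nonlinear memory puts a ceiling on capacity. Without dispersion it does not: nonlinearity destroys the phase of each sample but spares its amplitude, and the per-sample capacity grows as $\frac12\log S$ [2,3]. When pulses overlap, four-wave mixing moves energy between them and converts phase noise into amplitude noise. The finite-memory equation of Sorokina, Sygletos and Turitsyn [1] describes this effect. Their analytical bound, derived to first order in the signal-noise interaction, tends to a plateau, as does the earlier bound for the finite-memory Gaussian-noise model [4]. Their numerical results suggest that more ripples give more rate.

The closest non-perturbative results concern split-step models, whose capacity is at most $\log(1+\mathrm{SNR})$ [5]. With a fixed step size, only one degree of freedom per block survives at high power [6]. With a vanishing step size and a fixed block length, Sefidgaran and Yousefi obtain $\frac12\log S$ [7]. In their model the nonlinearity acts on each sample separately, and the coupling between samples is linear and averages out. In the equation of [1] the coupling is itself cubic, so it remains comparable to self-phase modulation at every power.

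Here we show that this equation has no capacity plateau when its coupling matrix is independent of distance. For almost every matrix with a stable isolated pulse,
$$\mathcal C(S)\ge(\tfrac12-o(1))\log S$$
(Theorem 1). For every matrix, $\mathcal C(S)\ge \text{const}\cdot\log S/\log\log S$ (Theorem 2). The first bound uses rings at widely separated power levels, as in [1], but assigns them to time slots by a fixed schedule. Strong symbols then detune the mixing processes among their neighbors, up to any prescribed order, and one real variable per slot survives propagation.

Several ingredients are borrowed. Intensity-dependent phase matching is well known in optics [8]. Signaling with conserved energies was suggested for sparse frequency grids in [9]. Normal forms on infinite lattices were developed in, among others, [10,11]. Our tail estimate adapts the self-consistency method of [12], and our propagation estimate is of the type in [13].

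**Discrete-Time Channel with Finite Memory.** A block $X\in\mathbb C^d$, indexed cyclically, evolves from $Y(0)=X$ according to
$$dY_k=i\Psi_s(z)\sum_{m,n=-M}^{M}c_{mn}Y_{k+m}Y_{k+n}Y^*_{k+m+n}\,dz+\sqrt{\Psi_n(z)}\,dW_k. \tag{1}$$
The output is $Y(L)$. The memory is $M\ge1$, the $W_k$ are independent standard complex Brownian motions, and the profiles $\Psi_s,\Psi_n\ge0$ are bounded and measurable. A *coupling matrix* is any complex matrix with
$$c_{mn}=c_{nm}=c_{-m,-n}=c^*_{-m,n}. \tag{2}$$
Up to normalization, Eq. (1) is Eq. (2) of [1]. Until Theorem 3 we take $c$ independent of $z$, like the path-averaged matrix used there. The capacity is
$$\mathcal C(S)=\liminf_{d\to\infty}\frac1d\sup_{\mathrm E\|X\|^2\le dS}I(X;Y(L)).$$

By Eq. (2), the sum in Eq. (1) is $\partial H/\partial Y_k^*$ for the real Hamiltonian
$$H=\frac12\sum_{k,m,n}c_{mn}V_{kmn},\qquad V_{kmn}=Y_{k+m}Y_{k+n}Y^*_{k+m+n}Y_k^* .$$
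Put $\{F,G\}=i\sum_k(\partial_{Y_k}F\,\partial_{Y_k^*}G-\partial_{Y_k^*}F\,\partial_{Y_k}G)$. For a smooth real $F$, Itô's formula reads
$$dF=\Big(\Psi_s\{F,H\}+\tfrac14\Psi_n\nabla^2F\Big)dz+d\mathcal M,\qquad d\langle\mathcal M\rangle=\tfrac12\Psi_n|\nabla F|^2dz, \tag{3}$$
where $\nabla^2$ is the Laplacian. We use it with the standard inequality $\Pr(\sup|\mathcal M|\ge a)\le2e^{-a^2/(2V)}$, valid when $\langle\mathcal M\rangle\le V$.

Our rate bounds come from estimation. Let $U\in\mathbb R^g$ be a function of $X$, and suppose each component can be estimated from the output with mean-square error at most $s^2$. The Gaussian bound on the entropy of each error gives
$$I(X;Y(L))\ge h(U)-\frac g2\log(2\pi e s^2). \tag{4}$$

*Notation.* The power $S$ is large. Constants $C$ and those in $O(\cdot)$ never depend on $S$ or $d$. An event has *overwhelming probability* if it fails with probability $O(e^{-S^a})$ for some $a>0$, uniformly in $d$ and in the inputs considered.

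**Coupling Matrix and Pulse Stability.** For real weights $w_k$, direct differentiation gives
$$\Big\{\sum_kw_k|Y_k|^2,H\Big\}=\frac i2\sum_{k,m,n}c_{mn}\,(w_k+w_{k+m+n}-w_{k+m}-w_{k+n})\,V_{kmn}. \tag{5}$$
Only second differences of $w$ appear, so mixing conserves both the energy and its first moment locally. Conservation of energy also shows that solutions of Eq. (1) do not blow up.

An isolated pulse is an exact noiseless solution. In the rotating frame of a unit pulse, small amplitudes $v_m$ in the slots $0<|m|\le M$ have the quadratic Hamiltonian
$$Q(v)=\sum_{m\ne0}a_m|v_m|^2+\sum_{m\ge1}(c_{mm}v_m^*v_{-m}^*+\text{c.c.}),\qquad a_m=2c_{m0}-c_{00}.$$
We call $c$ *stable* if
$$|2c_{m0}-c_{00}|>|c_{mm}|,\qquad 1\le m\le M. \tag{6}$$
In that case set
$$\lambda_m=\operatorname{sgn}(a_m)\sqrt{a_m^2-|c_{mm}|^2},\qquad \alpha_m=\sqrt{\frac{1+a_m/\lambda_m}{2}},\qquad \beta_m=\frac{c_{mm}}{2\lambda_m\alpha_m}.$$
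Since $\alpha_m^2-|\beta_m|^2=1$, the change of variables $b_m=\alpha_mv_m+\beta_mv^*_{-m}$ is canonical. It gives $Q=\sum_{m\ne0}\lambda_m|b_m|^2$, with $\lambda_{-m}=\lambda_m$.

Condition (6) places no restriction on the mixing coefficients with $mn\ne0$ and $|m|\ne|n|$. When the coefficients are overlap integrals of a pulse, the Cauchy–Schwarz inequality gives $|c_{mm}|\le c_{m0}$, so $c_{m0}<c_{00}/3$ suffices. For example, undispersed sinc pulses have $c_{m0}/c_{00}=3/(2\pi^2m^2)$ and are stable for every $M$.

**Suppression of Signal-Signal Interactions.** Assume that $c$ is stable, and write $u=Y/\sqrt S$. In this section $H$ and the bracket are taken in the variables $u$, on the infinite lattice.

Put $D=M+1$. The slot $jD$ holds a *pump*, which is strong for even $j$ and weak for odd $j$. Every other slot is uniquely $jD+m$ with $j$ even and $0<|m|\le M$. A strong pump gives the same frequency shift to its neighbors at $+m$ and $-m$. The weak pumps will separate these two frequencies.

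Given levels $p_j\in(\frac12,1)$ and a small $\varepsilon>0$, define $\theta_j=\arg u_{jD}$ and
$$
\begin{aligned}
&\sum_{|m|\le M}|u_{jD+m}|^2=p_j+\varepsilon^6x_j\quad(j\text{ even}),\qquad |u_{jD}|^2=\varepsilon^2p_j+\varepsilon^6x_j\quad(j\text{ odd}),\\
&v_{jm}=\varepsilon^{-3}e^{-i\theta_j}u_{jD+m},\qquad b_{jm}=\alpha_mv_{jm}+\beta_mv^*_{j,-m}\quad(j\text{ even}).
\end{aligned}\tag{7}
$$
These coordinates are canonical up to a scale factor:
$$[F,G]:=\varepsilon^6\{F,G\}=\sum(F_\theta G_x-F_xG_\theta)+i\sum(F_bG_{b^*}-F_{b^*}G_b).$$
There is one *action* per slot, namely $I_{jD}=x_j$ and $I_{jD+m}=|b_{jm}|^2$.

Let $G$ be $\varepsilon^{-6}H$ with its additive constant removed, so that $\{F,H\}=[F,G]$. In each term of $H$, the conjugated and unconjugated indices have equal sums, and each conjugated index is within $M$ of each unconjugated one. This has two consequences.

- Three pump factors force a fourth, and all four belong to the same pump.
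- If there are exactly two pump factors, they belong to the same pump or to adjacent pumps. In the second case they have the same conjugation, and the other two factors lie between them.

Terms with at most one pump factor contribute $O(\varepsilon^3)$ to $G$. Expanding the square roots that give $|u_{jD}|$, we obtain $G=\sum_{r\ge0}\varepsilon^rG_r$, where
$$
\begin{aligned}
G_0&=\sum_{j\text{ even}}p_j\Big(c_{00}x_j+\sum_m\lambda_m|b_{jm}|^2\Big),\\
G_1&=\sum_{j\text{ even}}\sum_{\pm}\sqrt{p_jp_{j\pm1}}\,\big(e^{i(\theta_{j\pm1}-\theta_j)}Q_\pm(b_j)+\text{c.c.}\big),\\
G_2&=\sum_{l\text{ odd}}p_l\Big(c_{00}x_l+2\sum_{m=1}^Mc_{D-m,0}\big(|v_{l-1,m}|^2+|v_{l+1,-m}|^2\big)\Big)+G_2'.
\end{aligned}
$$
Here $Q_\pm$ are quadratic forms in the $b_{jm},b_{jm}^*$ whose coefficients depend only on $c$. Every term of $G_2'$ contains a factor $e^{\pm i(2\theta_l-\theta_{l-1}-\theta_{l+1})}$. Each $G_r$ is a sum of monomials in $x,e^{\pm i\theta},b,b^*$, of bounded degree and of spatial diameter $O(M)$.

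The *charge* $\nu$ of a monomial is the integer vector in which $\nu_{jD}$ is the exponent of $e^{i\theta_j}$, and $\nu_{jD+m}$ is the degree in $b_{jm}$ minus the degree in $b^*_{jm}$. Charges add under the bracket, and a monomial $F$ satisfies
$$\Big[F,\sum_k\omega_kI_k\Big]=i(\nu\cdot\omega)F. \tag{8}$$
Since $H$ is invariant under $u_k\mapsto e^{i(\phi+k\psi)}u_k$, every monomial of $G$ obeys
$$\sum_j\nu_{jD}=0,\qquad \sum_jjD\,\nu_{jD}+\sum_{j,m}m\,\nu_{jD+m}=0. \tag{9}$$

Call $\nu$ *slow* if $\nu_{jD}=0$ and $\nu_{jD+m}+\nu_{jD-m}=0$ for all even $j$ and all $m$. Slow monomials commute with $G_0$. Suppose that
$$c_{00},\lambda_1,\dots,\lambda_M\ \text{ are linearly independent over }\mathbb Q. \tag{10}$$
Then, for the frequencies of $G_0$ and any charge that is not slow, the divisor $\nu\cdot\omega$ is a nonzero linear form in the $p_j$.

No monomial of $G_1$ is slow, and each of its divisors is a nonzero multiple of a single $p_j$. By Eq. (8) we can solve $[G_0,\chi_1]=-G_1$ term by term. Then
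$$e^{\varepsilon[\,\cdot\,,\chi_1]}G=G_0+\varepsilon^2\big(G_2+\tfrac12[G_1,\chi_1]\big)+O(\varepsilon^3).$$
Let $Z$ be the slow part of the coefficient of $\varepsilon^2$.

Apart from the terms $c_{00}p_lx_l$, each monomial of $Z$ is quadratic in a single group $b_j$ and involves only the angles $\theta_{j\pm1}$. By slowness and the first part of Eq. (9), it has the form
$$e^{is(\theta_{j+1}-\theta_{j-1})}\,b_{jm}b^*_{j,\pm m}.$$
The second part of Eq. (9) gives $2Ds+m\mp m=0$. Since $0<|m|<D$, this forces $s=0$ and the upper sign. In $[G_1,\chi_1]$, such a term comes from two factors involving the same weak pump $j\pm1$, and is proportional to $p_jp_{j\pm1}/p_j$. Hence
$$Z=\sum_{l\text{ odd}}c_{00}p_lx_l+\sum_{j\text{ even}}\sum_m(A_mp_{j+1}+A'_mp_{j-1})|b_{jm}|^2, \tag{11}$$
with real $A_m,A'_m$ depending only on $c$.

Put $\Delta_m=A_m-A_{-m}$. We call a stable matrix *nonresonant* if Eq. (10) holds and
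$$c_{00},\Delta_1,\dots,\Delta_M\ \text{ are linearly independent over }\mathbb Q. \tag{12}$$

*Almost every stable matrix is nonresonant*, with respect to Lebesgue measure on the real vector space defined by Eq. (2). Indeed, fixing the signs of the $a_m$ divides the stable set into open convex pieces. On each piece the $\lambda_m$ are real analytic. The $\Delta_m$ are quotients of real analytic functions, with denominators built from the numbers $c_{00}\pm\lambda_m\pm\lambda_n$.

Each piece contains a matrix with $c_{mn}=0$ for $mn\neq0$ and with rationally independent $c_{00},\dots,c_{M0}$. For this matrix
$$\lambda_m=2c_{m0}-c_{00},\qquad \Delta_m=2c_{D-m,0},$$
so it is nonresonant. Each of the countably many forbidden integer relations is therefore confined to the zero set of a nonzero analytic function, which is a null set.

**Lemma 1.** *Let $c$ be stable and nonresonant, and let $K\ge3$ be an integer. There are a periodic sequence $(p_j)$ and real functions*
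$$J_k=I_k+\sum_{r=1}^K\varepsilon^rJ_{k,r}$$
*such that $\{J_k,H\}=O(\varepsilon^{K+1})$, uniformly on any set where all actions are bounded by a fixed constant. The $J_{k,r}$ are polynomials in the variables $x,e^{\pm i\theta},b,b^*$ within a bounded distance of $k$. Up to translation there are finitely many of them.*

*Proof.* We first check that, for the frequencies of $Z$ and any slow finitely supported $\nu\ne0$, the divisor is a nonzero linear form in the $p_j$. This is clear from Eq. (11) if $\nu$ is supported on the weak pumps. Otherwise let $j$ be the largest even index for which some $\nu_{jD+m}\ne0$. The coefficient of $p_{j+1}$ is
$$c_{00}\nu_{(j+1)D}+\sum_{m=1}^M\Delta_m\nu_{jD+m},$$
which is nonzero by Eq. (12).

Up to order $K$, the construction below uses a number of brackets bounded in terms of $K$. Its monomials thus have diameter at most some $R=R(K,M)$, whatever the levels are. Choose an even period $q$ with $qD>R+4D$. Choose $p_1,\dots,p_q\in(\frac12,1)$ linearly independent over the countable field generated by $c_{00},\lambda_m,A_m,A'_m$. Each linear form that occurs involves indices distinct modulo $q$, so none of the required divisors vanishes.

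We now transform $G$ as a formal power series, in two passes.

In the first pass, for $r=1,\dots,K$ in turn, apply $e^{\varepsilon^r[\,\cdot\,,\chi_r]}$. Choose $\chi_r$ by Eq. (8) so that $[G_0,\chi_r]$ cancels the terms of order $r$ that are not slow. The result is
$$G_0+\varepsilon^2Z+\sum_{r=3}^K\varepsilon^rZ_r+O(\varepsilon^{K+1}),$$
with every $Z_r$ slow.

In the second pass, for $r=3,\dots,K$ in turn, apply $e^{\varepsilon^{r-2}[\,\cdot\,,\chi'_r]}$. Choose a slow $\chi'_r$ so that $[Z,\chi_r']$ cancels the terms of order $r$ with nonzero charge. This transformation fixes $G_0$ and preserves slowness. Its other effects have order at least $\min(r+1,2r-2)>r$.

All generators are real. Let $\mathcal T$ be the product of the transformations. It preserves brackets, and $\mathcal TG$ depends only on the actions through order $K$. Therefore
$$[\mathcal T^{-1}I_k,G]=\mathcal T^{-1}[I_k,\mathcal TG]=O(\varepsilon^{K+1}).$$
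Let $J_k$ be the truncation of $\mathcal T^{-1}I_k$ at order $K$. The actual function $[J_k,G]$ involves boundedly many variables. It is analytic in $\varepsilon$ near zero, uniformly for bounded actions, and its Taylor coefficients through order $K$ vanish. This gives the estimate, and periodicity makes it uniform in $k$. ∎

**Range of Signal-Noise Interactions.** In a very long block, the noise is certain to be exceptionally large somewhere. We must show that the resulting damage stays local.

**Lemma 2.** *For any coupling matrix, consider two copies of Eq. (1), on cycles of lengths at least $S^5$, whose input symbols all satisfy $|X_k|^2\le S$. Suppose their inputs and Brownian motions agree for $|k|\le S^4$. With overwhelming probability, their outputs differ by at most $e^{-S}$ at every $|k|\le S^4/2$.*

*Proof.* Extend either solution periodically to $\mathbb Z$ and fix a slot $k_0$. Put
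$$w(t)=\frac1{1+(t-k_0)^2/S^4},\qquad F=\sum_{k\in\mathbb Z}w(k)|Y_k|^2 .$$
Then $F(0)\le4S^3$ and $|w''|\le6S^{-4}w^2$. Values of $w$ within distance $2M$ of one another are comparable, so Eq. (5) gives
$$|\{F,H\}|\le CS^{-4}\sum_kw(k)^2|Y_k|^4\le CS^{-4}F^2 .$$
Also $\nabla^2F=O(S^2)$. The periodized weight is bounded, so $|\nabla F|^2\le CF$.

Until $F$ reaches $5S^3$, its drift is thus $O(S^2)$ and its quadratic variation is $O(S^3)$. With overwhelming probability it never gets there. A union bound over $k_0$ gives $|Y_k(z)|^2\le5S^3$ for both copies, for all $|k|\le S^4$ and $z\le L$.

On this event, let $e_r(z)$ be the largest difference between the copies over $|k|\le S^4-2Mr$. The noises cancel, so
$$e_{r+1}(z)\le CS^3\int_0^ze_r(z')\,dz',\qquad\text{hence}\qquad e_r(L)\le5S^{3/2}\frac{(CS^3L)^r}{r!}.$$
Take $r=\lfloor S^4/(4M)\rfloor$. ∎

We use the lemma as follows. Our input laws are periodic, with period less than $S$, and each estimator reads fewer than $S$ consecutive outputs. Discard the $O(S^5)$ slots nearest the ends of the block, which costs no rate as $d\to\infty$. Around any remaining slot, cut out a whole number of periods, of total length between $S^5$ and $2S^5$, and close this window into a cycle. By Lemma 2 it suffices to analyze the estimator on this *short cycle*, where a union bound over all slots is available.

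**Ripple Distribution and Capacity Lower Bound.** Fix $0<\kappa<1/20$ and put $\varepsilon=S^{-\kappa}$. Take the levels $p_j$ from Lemma 1 with $K\ge2/\kappa$. Fix $\sigma>0$ so small that $\alpha_m>|\beta_m|\sqrt{1+\sigma}$ for all $m$. The *scheduled ripple distribution* has independent, circularly symmetric symbols, with $|X_k|^2/S$ uniform on
$$
\begin{cases}
[\,p_j,\ p_j+\varepsilon^6\,], & k=jD,\ j\text{ even},\\
[\,\varepsilon^2p_j,\ \varepsilon^2p_j+\varepsilon^6\,], & k=jD,\ j\text{ odd},\\
[\,\varepsilon^6,\ (1+\sigma)\varepsilon^6\,], & \text{otherwise}.
\end{cases}\tag{13}
$$
For large $S$ it satisfies the peak constraint $|X_k|^2\le S$.

**Theorem 1.** *Let $c$ be independent of distance, stable and nonresonant. The input (13) gives*
$$\liminf_{d\to\infty}\frac1dI(X;Y(L))\ge\Big(\frac12-7\kappa\Big)\log S-O(1),$$
*where the constant may depend on $\kappa$. Hence, for these matrices, and so for almost every stable matrix,*
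$$\liminf_{S\to\infty}\frac{\mathcal C(S)}{\log S}\ge\frac12 .$$

*Proof.* We show that the receiver can recover the initial values of the $J_k$, and that these values have enough entropy.

*Recovery.* All initial actions are bounded in modulus by a constant $I_*$. On a short cycle, stop when some action reaches modulus $I_*+1$. Before then, the coordinates (7) have first and second derivatives $O(\varepsilon^{-6})$ with respect to $u$. So $J_k$ has gradient $O(\varepsilon^{-6})$ and Laplacian $O(\varepsilon^{-12})$.

In the variables $u$, the Hamiltonian drift is multiplied by $S$ and the noise variance by $1/S$. By Lemma 1 and Eq. (3), the drift of $J_k$ is
$$O(S\varepsilon^{K+1}+S^{-1}\varepsilon^{-12})=O(S^{-1+12\kappa}).$$
Its quadratic variation is also $O(S^{-1+12\kappa})$. With overwhelming probability, therefore,
$$|J_k(z)-J_k(0)|\le2S^{-1/2+7\kappa} \tag{14}$$
for all $k$, up to the stopping time. Since $J_k-I_k=O(\varepsilon)$, every action changes by $o(1)$. The process is thus not stopped, and Eq. (14) holds at $z=L$.

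The receiver evaluates $J_k$ at $Y(L)/\sqrt S$ if the actions involved have modulus at most $I_*+2$, and returns zero otherwise. This estimator is bounded. By Lemma 2 and Eq. (14), its mean-square error is $O(S^{-1+14\kappa})$.

*Entropy.* For even $j$, put $y_j=\varepsilon^{-6}(|u_{jD}|^2-p_j)$. At the input, the variables $\theta_j$, $y_j$, $v_{jm}$ and the odd-indexed $x_j$ are independent and uniform on sets that do not depend on $S$. The map to $x_j=y_j+\sum_m|v_{jm}|^2$ and $b_{jm}$ preserves volume. Consequently, over the complete groups in the block, the actions and the angles $\theta_j,\arg b_{jm}$ have joint density at most $C^d$. By the choice of $\sigma$, the actions lie in a box with bounded sides on which every $|b_{jm}|^2$ is bounded away from zero.

Let $U$ be the vector of the $J_k(0)$ over the retained slots. Fix all angles and the actions of the discarded slots. On the box, the Jacobian matrix of $(I_k)\mapsto(J_k)$ differs from the identity by a matrix with absolute row sums $O(\varepsilon)\le\frac12$. The map is therefore injective, and its determinant is at least $2^{-d}$ in modulus.

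The variables that we fixed range over a set of volume at most $C^d$. Integrating them out shows that $U$ has density at most $C^d$, so $h(U)\ge-O(d)$. Eq. (4), with $g=d-O(S^5)$, gives the first claim. Letting $\kappa\to0$ gives the second. ∎

*The constant $\frac12$ cannot be raised under the hypotheses of Theorem 1.* Take $\Psi_s=\Psi_n=1$ and $c_{mn}=0$ for $mn\ne0$. Let $c_{00},\dots,c_{M0}$ be rationally independent, with $|c_{00}|>4\sum_{m\ge1}|c_{m0}|$. This matrix is stable and nonresonant. By rotation invariance of the noise,
$$Y_k(L)=(X_k+\widetilde W_k(L))\,e^{i(\Gamma E)_k},\qquad E_k=\int_0^L|X_k+\widetilde W_k|^2dz .$$
Here the $\widetilde W_k$ are independent Brownian motions. The matrix $\Gamma$ is circulant, with diagonal $c_{00}$ and off-diagonal entries $2c_{m0}$, so $|\det\Gamma|\ge C^{-d}$.

Given $X$, the output moduli are independent with uniformly bounded densities. By the power constraint they carry at most $d(\frac12\log S+O(1))$.

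For the phases, condition on $X$, on $\widetilde W(L)$, and on all sine coefficients of each Brownian bridge except the first. Then the $E_k$ are independent, with
$$E_k=(L/\pi)^2|\xi_k+s_k|^2+\text{const},$$
where $\xi_k$ is standard complex Gaussian and $s_k$ is known. This variable has density $O(1/(1+|s_k|))$ and standard deviation $O(1+|s_k|)$. Hence $h(E_k\mid\lfloor E_k/\eta\rfloor)\ge-C$ for fixed $\eta>0$. For small $\eta$, the map $E\mapsto\Gamma E \bmod 2\pi$ is injective on every cube of side $\eta$. The phases thus have conditional entropy at least $-O(d)$ and add only $O(d)$ to the information. So $\mathcal C(S)\le\frac12\log S+O(1)$ for this matrix.

**Arbitrary Coupling Matrices.** If isolated pulses are unstable, we replace them with groups of pulses that nearly maximize the Hamiltonian at given energy. Conservation laws then prevent the groups from spreading.

**Theorem 2.** *For every distance-independent coupling matrix there is $\gamma>0$ such that $\mathcal C(S)\ge\gamma\log S/\log\log S$ for all large $S$.*

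If $H\equiv0$, the channel is linear and there is nothing to prove. Otherwise we may assume that
$$\Lambda=\sup\{H(u):\ u\text{ finitely supported},\ \|u\|=1\}>0,$$
since the argument below applies equally with $-H$. The supremum is finite because $|H(u)|\le C\sum|u_k|^4$.

**Lemma 3.** *There are constants $\delta_0>0$, $r_0$ and $C$ with the following property. If $\|u\|=1$ and $H(u)\ge\Lambda-\delta$ with $\delta\le\delta_0$, then for some slot $k_0$,*
$$\sum_{|k-k_0|>r_0+2Mn}|u_k|^2\le C\delta+4^{-2^n},\qquad n=0,1,2,\dots$$

*Proof.* Let $k_0$ maximize $|u_k|$, and let $\tau(r)$ be the energy at distance greater than $r$ from $k_0$. For $\delta\le\Lambda/2$, the bound $H(u)\le C|u_{k_0}|^2$ shows that $1-\tau(r)$ is bounded below.

Split $u$ at distance $r\ge2M$ from $k_0$. The terms of $H$ involving both parts total $O(a(r)^2)$, where $a(r)=\tau(r-2M)-\tau(r+2M)$. Thus
$$\Lambda-\delta\le\Lambda(1-\tau(r))^2+\Lambda\tau(r)^2+Ca(r)^2,$$
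which gives $\tau(r)\le C_1(\delta+a(r)^2)$ for some $C_1\ge1$.

Take $\delta_0$ so small that $\eta:=C_1^2\delta\le1/16$. The numbers $a(2M),a(6M),\dots$ sum to at most one, so one of the first $\lceil4C_1\rceil$ is at most $1/(4C_1)$. Hence $C_1\tau(r_0)\le1/8$ for $r_0=4M\lceil4C_1\rceil$. The numbers $y_n=C_1\tau(r_0+2Mn)$ satisfy $y_{n+1}\le\eta+y_n^2$. Induction gives $y_n\le2\eta+\frac12\,4^{-2^n}$. ∎

*Proof of Theorem 2.* Choose $r=r_0+2Mn=O(\log\log S)$ with $4^{-2^n}\le S^{-4}$. Apply Lemma 3 to a vector with $\delta\le S^{-4}$, then translate, truncate and normalize it. Since $H$ is Lipschitz on the unit ball, this gives a unit vector $\varphi$ supported in $[-r,r]$ with $H(\varphi)\ge\Lambda-O(S^{-2})$.

*Input.* A *cell* has $T=6r+8M+5$ slots. A *packet* consists of $\lceil S^{1/10}/T\rceil$ consecutive cells, and its length is $\ell\sim S^{1/10}$. Packets alternate with empty guards of length $\ell$. At the center of cell $j$ we send $\sqrt{St_j}\,\varphi$, with the $t_j$ independent and uniform on $[\frac12,1]$. We work on a short cycle.

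*Monitored quantities.* Let $N_j$ be the energy in cell $j$, and $P_j$ its first moment about the cell center. Let $H_j$ be the Hamiltonian of the field restricted to that cell. Put
$$B_j=\sqrt{\max(H_j,0)/\Lambda},\qquad \rho_j=N_j-B_j\ge0 .$$
For each packet $a$, choose a smooth weight $0\le w_a\le1$ that equals one within distance $\ell/4$ of the packet and vanishes beyond distance $3\ell/4$. Arrange that $\sum_aw_a=1$ and $|w_a''|\le C\ell^{-2}$. Define
$$F_a=\sum_kw_a(k)|Y_k|^2-\sum_{j\in a}B_j=\sum_{j\in a}\rho_j+\sum_{k\text{ in guards}}w_a(k)|Y_k|^2 .$$
Initially $F_a\le1$. Stop when some $F_a$ reaches $\ell^{3/2}$, or when some $N_j$ or $P_j$ has changed by $S^{3/5}$.

*Before the stopping time.* We have $S/3\le N_j\le2S$ and $\rho_j\le\ell^{3/2}$, and each guard holds energy at most $2\ell^{3/2}$. Apply Lemma 3 with $\delta=2\Lambda\rho_j/N_j$. All but $O(\ell^{3/2})$ of the energy of a cell lies within distance $r$ of some slot $k_0$.

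The centroid of the cell is then within $r+o(1)$ of $k_0$. By the stopping rule, it is also within $r+o(1)$ of the cell center. So $k_0$ is within $2r+1$ of the center. It follows that
$$\text{the energy within }4M\text{ slots of any cell boundary is }O(\ell^{3/2}). \tag{15}$$

By Eq. (5), only terms crossing a cell boundary contribute to $\{N_j,H\}$ and $\{P_j,H\}$. The drifts of $N_j$ and $P_j$ are therefore $O(T\ell^3)$, and their quadratic variations are $O(T^2S)$. With overwhelming probability, both change by less than $S^{3/5}/2$.

Next consider the Hamiltonian drift of $F_a$. The second differences of $w_a$ vanish except well inside the guards. By Eq. (5), the weighted energy contributes $O(\ell^{-2}\ell^3)=O(\ell)$. The bracket $\{H_j,H\}=\{H_j,H-H_j\}$ is homogeneous of degree six and involves only the slots in Eq. (15). Thus
$$\sum_{j\in a}|\{B_j,H\}|=O(\ell\cdot\ell^{9/2}/S)=o(1).$$

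For the noise terms, note that $H$ has gradient $O(\|y\|^3)$ and Hessian norm $O(\|y\|^2)$ at $y$, uniformly in the dimension. Hence $\rho_j$ has bounded Hessian on a ball of radius $\text{const}\cdot\sqrt S$ about the current state. This gives $\nabla^2F_a=O(\ell)$. A step of length $s=\sqrt{\rho_j+1}$ against the gradient gives
$$0\le\rho_j-s|\nabla\rho_j|+Cs^2,$$
so $|\nabla\rho_j|^2\le C(\rho_j+1)$. Consequently $|\nabla F_a|^2=O(\ell^{3/2})$.

With overwhelming probability, the martingale part of every $F_a$ stays below $\ell$. Then $F_a=O(\ell)<\ell^{3/2}$, and the process is not stopped.

*Rate.* The receiver estimates $t_j$ by $N_j(L)/S$, clipped to $[0,1]$. By Lemma 2 the mean-square error is $O(S^{-4/5})$. There are $g\sim d/(2T)$ retained cells, and their amplitudes $t_j$ have joint entropy $-g\log2$. Eq. (4) gives
$$\mathcal C(S)\ge\frac{\log S-O(1)}{5T}. \tag{16}$$
Since $T=O(\log\log S)$, the theorem follows. ∎

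**Distance-Dependent Coupling.** The last argument also applies without path averaging, provided that a single pulse is a nondegenerate local maximizer of the Hamiltonian all along the link.

**Theorem 3.** *Let the coupling matrix $c(z)$ be Lipschitz in $z$. Suppose that $c_{00}>0$ and $c_{00}-2c_{m0}>|c_{mm}|$ for all $z\in[0,L]$ and $1\le m\le M$. Then*
$$\mathcal C(S)\ge\frac{\log S}{40M+25}-O(1).$$

*Proof.* Eq. (5) and Lemma 2 are unchanged. Repeat the proof of Theorem 2 with $r=0$, with $\varphi$ a single pulse, and with $\Lambda=c_{00}(z)/2$.

Let $v$ be the off-center field of cell $j$, in the phase frame of its central symbol, and put $E_j=\|v\|^2$. Extend $Q$ to the whole cell by setting $c_{mn}=0$ outside the memory window. Then
$$\Lambda N_j^2-H_j=-N_jQ(v)+O(N_j^{1/2}E_j^{3/2}).$$
By hypothesis, $-Q$ is positive definite, uniformly in $z$. So $\rho_j$ is nonnegative and comparable to $E_j$ as long as $E_j/N_j$ is below a small constant. Initially $E_j=0$, and by continuity $E_j=O(\ell^{3/2})$ until the stopping time. This gives Eq. (15) without Lemma 3, and it keeps $\rho_j\ge0$ on the ball used in the gradient estimate.

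The only new drift comes from $\partial_z\rho_j$. The central term of $H_j/\Lambda$ has coefficient one, and every other term has at least two off-center factors. Hence $\partial_z\rho_j=O(E_j)=O(\rho_j)$. The drift of $F_a$ is now $O(\ell+F_a)$, and Gronwall's inequality again gives $F_a=O(\ell)$. Thus Eq. (16) holds with $T=8M+5$. ∎

In conclusion, the plateau in the first-order ripple bound is not a limit on the capacity of the underlying finite-memory equation. For every distance-independent coupling matrix, the capacity per symbol is unbounded. For almost every stable one, scheduled ripples recover the full pre-log $\frac12$ of the zero-dispersion channel, even with strong four-wave mixing.

These bounds are asymptotic. We have not estimated the power at which they become useful, and we make no claim about the continuous-time channel that Eq. (1) approximates. It remains open whether the pre-log reaches $\frac12$ for all unstable or resonant matrices, whether four-wave mixing can raise it above $\frac12$, and whether capacity is unbounded under arbitrary dependence on distance.

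---

[1] M. Sorokina, S. Sygletos and S. Turitsyn, Ripple distribution for nonlinear fibre-optic channels, arXiv:1610.06937 (2016).

[2] K. S. Turitsyn, S. A. Derevyanko, I. V. Yurkevich and S. K. Turitsyn, Information capacity of optical fiber channels with zero average dispersion, *Phys. Rev. Lett.* **91**, 203901 (2003).

[3] M. I. Yousefi and F. R. Kschischang, On the per-sample capacity of nondispersive optical fibers, *IEEE Trans. Inf. Theory* **57**, 7522 (2011).

[4] E. Agrell, A. Alvarado, G. Durisi and M. Karlsson, Capacity of a nonlinear optical channel with finite memory, *J. Lightwave Technol.* **32**, 2862 (2014).

[5] G. Kramer, M. I. Yousefi and F. R. Kschischang, Upper bound on the capacity of a cascade of nonlinear and noisy channels, arXiv:1503.07652 (2015).

[6] M. I. Yousefi, The asymptotic capacity of the optical fiber, arXiv:1610.06458 (2016).

[7] M. Sefidgaran and M. Yousefi, Lower bound on the capacity of the continuous-space SSFM model of optical fiber, arXiv:2011.11341 (2020).

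[8] S. Song, C. T. Allen, K. R. Demarest and R. Hui, Intensity-dependent phase-matching effects on four-wave mixing in optical fibers, *J. Lightwave Technol.* **17**, 2285 (1999).

[9] J. García, H. Ghozlan and G. Kramer, Energy conservation in optical fibers with distributed brick-walls filters, arXiv:1707.05018 (2017).

[10] G. Benettin, J. Fröhlich and A. Giorgilli, A Nekhoroshev-type theorem for Hamiltonian systems with infinitely many degrees of freedom, *Commun. Math. Phys.* **119**, 95 (1988).

[11] W. De Roeck and F. Huveneers, Asymptotic localization of energy in non-disordered oscillator chains, arXiv:1305.5127 (2013).

[12] D. Hundertmark and Y.-R. Lee, Super-exponential decay of diffraction managed solitons, arXiv:0804.3783 (2008).

[13] C. Marchioro, A. Pellegrinotti, M. Pulvirenti and L. Triolo, Velocity of a perturbation in infinite lattice systems, *J. Stat. Phys.* **19**, 499 (1978).
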